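\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\C}{{\mathcal C}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\loss}{\operatorname{Loss}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dist}{d^{EM}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$}

\title{Optimality intervals for every stable K-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimality interval for a clustering $\C$ is a radius within which all clusterings at least as good as $\C$ must lie. Meil\u{a} and Zhang obtain such intervals from a semidefinite program, provided that its value passes a test. They leave open whether all stable clusterings can be given a guarantee. We first remove the test and shorten their interval, by a conversion whose constants are best possible. We then answer the open question for the K-means loss. For any $\alpha\in(0,1]$, a deterministic algorithm returns a valid optimality interval, together with a clustering on its boundary whose loss is at most $1+\alpha$ times that of $\C$. If the clusterings of such loss are all closer to $\C$ than the relative size of its smallest cluster, the running time on $n$ points is $n^{O(1/\alpha^2)}$ times a fixed polynomial, for any number of clusters and any dimension. Unless P${}={}$NP, the dependence on $1/\alpha$ cannot be made polynomial. None of the results uses a model for the data.
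\end{abstract}

\section{Introduction}
\label{sec:intro}

A user who has clustered a data set would like to know whether a very different partition fits the data equally well. If none does, the clustering is a property of the data and not an accident of the algorithm that found it. \citet{Meila18} and \citet{MZ21} showed that this can sometimes be verified with no distributional assumptions, by a convex program that they call the Sublevel Set (SS) problem.

Their guarantee goes in one direction only. When it is obtained, the clustering is stable. When it is not, the fault may lie with the data, with the convex relaxation, or with the inequality that converts the value of the relaxation into a fraction of misclassified points. \citet[Section 3.1]{MZ21} point out that they are unable to show that every clusterable case receives a guarantee. This paper makes the conversion sharp, bounds what the relaxation can lose, and gives a method that recovers this loss.

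\subsection{Framing the problem}

{\bf The stability radius.} Let $\C$ be a clustering of $n$ points into $K$ clusters, with K-means loss $L$, and with smallest and largest relative cluster sizes $\pmin$ and $\pmax$. For a level $\tau\ge L$ define
\begin{equation}\label{eq:rho}
\rho(\tau)=\max\{\dist(\C,\C') : \loss(\C')\le\tau\},
\end{equation}
where $\dist$ is the misclassification distance and $\C'$ has $K$ clusters. An \emph{optimality interval (OI)} at level $\tau$ is a number $\eps\ge\rho(\tau)$. The level of main interest is $\tau=L$.

The main theorem of \citet[Theorem 4]{MZ21} takes the value $\kappa$ of a semidefinite program (SDP), and states that $(K-\kappa)\pmax$ is an OI \emph{if} this number is at most $\pmin$.

{\bf Two-sided guarantees.} We ask for an OI that is also bounded from above in terms of $\rho$, so that a stable clustering cannot fail to be certified. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}) has the following form.

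\medskip\noindent
{\bf Two-sided Stability Theorem.} \emph{For any data set, clustering $\C$ and $\alpha\in(0,1]$, one can compute a number $\eps$ with
\[
\rho(L)\;\le\;\eps\;\le\;\rho\big((1+\alpha)L\big).
\]
The time is $n^{O((K-\kappa)/\alpha)}$ times a polynomial in the input size. If $\rho((1+\alpha)L)<\pmin$, the exponent is $O(1/\alpha^2)$, whatever $K$ and the dimension are.}
\medskip

Thus the SDP value no longer decides \emph{whether} there is a guarantee. It decides how long the guarantee takes to compute, and stability itself keeps this time polynomial for fixed $\alpha$.

Section~\ref{sec:defs} fixes the notation. Section~\ref{sec:sharp} extracts a shorter, unconditional OI from the same number $\kappa$, and Section~\ref{sec:converse} bounds $K-\kappa$ for stable clusterings. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:limits} shows that neither the slack $\alpha$ nor the step beyond the SDP can be dispensed with. Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

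\section{Preliminaries and definitions}
\label{sec:defs}

\paragraph{Clusterings and their loss}
The data are $x_1,\dots,x_n\in\mathbb R^d$. A clustering is a partition of $[n]$ into $K\ge2$ non-empty clusters. The clustering under examination is $\C=\{C_1,\dots,C_K\}$. We write $n_k=|C_k|$ and $p_k=n_k/n$, and number the clusters so that $\pmax=p_1\ge p_2\ge\dots\ge p_K=\pmin=\nmin/n$. Let $\mu_k$ be the mean of $C_k$, let $k(i)$ be the label of point $i$, and put $r_i=x_i-\mu_{k(i)}$. The part of the loss carried by a set $S\subseteq[n]$ is
\[
L_S=\frac1n\sum_{i\in S}\|r_i\|^2,\qquad\text{and}\qquad L=\loss(\C)=L_{[n]}.
\]
The loss of any other clustering is defined in the same way from its own means. Throughout, $\tau\ge L$ is a positive level and $\alpha\in(0,1]$. In statements about running time, all inputs are rational.

\paragraph{Two distances between clusterings}
For a second clustering $\C'=\{C'_1,\dots,C'_K\}$, let $n'_l=|C'_l|$ and $n_{kl}=|C_k\cap C'_l|$. The misclassification, or earth mover's, distance is
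\[
\dist(\C,\C')=1-\frac1n\max_\pi\sum_k n_{k\pi(k)},
\]
with the maximum over permutations of $[K]$. Let $X(\C)$ be the $n\times n$ matrix with entries $1/n_k$ on each block $C_k\times C_k$ and $0$ elsewhere. The $\chi^2$ distance is
\[
\delta(\C,\C')=\tfrac12\|X(\C)-X(\C')\|_F^2=K-\langle X(\C),X(\C')\rangle=K-\sum_{k,l}\frac{n_{kl}^2}{n_kn'_l}.
\]

\paragraph{The Sublevel Set problem}
With $D_{ij}=\|x_i-x_j\|^2$ we have $\loss(\C')=\frac1{2n}\langle D,X(\C')\rangle$. Every $X(\C')$ lies in the set of \citet{PW07},
\[
\X=\{X\succeq0:\ \trace X=K,\ X\mathbf 1=\mathbf 1,\ X_{ij}\ge0\}.
\]
The SS problem at level $\tau$ is
\begin{equation}\label{eq:ss}
\kappa(\tau)=\min\Big\{\langle X(\C),X\rangle:\ X\in\X,\ \tfrac1{2n}\langle D,X\rangle\le\tau\Big\}.
\end{equation}
Hence $\loss(\C')\le\tau$ implies $\delta(\C,\C')\le K-\kappa(\tau)$.

\section{From one-sided to two-sided guarantees}

\subsection{A sharp optimality interval with no side condition}
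\label{sec:sharp}

Define the strictly increasing function
\begin{equation}\label{eq:F}
F(\delta)=
\begin{cases}
\dfrac{\delta\,p_1p_2}{p_2+(1-\delta)p_1}, & 0\le\delta<1,\\[3mm]
\big(\delta+\tfrac12\lfloor\delta\rfloor\big)\,p_1, & \delta\ge1.
\end{cases}
\end{equation}

\begin{thm}\label{thm:sharp}
\emph{(a)} Every clustering $\C'$ satisfies $\dist(\C,\C')\le F(\delta(\C,\C'))$. Consequently $F(K-\kappa(\tau))$ is always an OI at level $\tau$.

\emph{(b)} For every $\C$ and every $\delta\in[0,8/9]$ there is a $\C'$ with $\delta(\C,\C')\le\delta$ and $\dist(\C,\C')=\lfloor nF(\delta)\rfloor/n$.

\emph{(c)} If the clusters of $\C$ have the same even size, then for every integer $1\le\delta\le K/3$ there is a $\C'$ with $\delta(\C,\C')=\delta$ and $\dist(\C,\C')=F(\delta)$.
\end{thm}

The earlier OI is $\delta p_1$, with $\delta=K-\kappa$, and it is available for $\delta\le\pmin/\pmax$. For $\delta<1$ the new one is shorter by the factor $1+(1-\delta)p_1/p_2$, which is at least $2-\delta$. Distances are multiples of $1/n$, so by part (b) the conversion is exact for $\delta\le8/9$, for all cluster sizes.

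For the aspirin data, \citet{MZ21} report relative sizes $0.74$ and $0.26$ and the OI $0.065$. The same numbers in \eqref{eq:F} give about $0.018$. For sizes $0.4,0.3,0.2,0.1$ and $\delta=0.3$ the earlier theorem does not apply, while $F(\delta)\approx0.062$.

The jump of $F$ at $\delta=1$ is real. With three equal clusters, merging two and halving the third gives $\delta=1$ and $\dist=1/2$. So the conversion quoted as Theorem 3 in \citet{MZ21} must exclude the endpoint $\delta=1$, which it allows only when $\pmin=\pmax$.

\paragraph{Normalized Cut and other losses}
The proof of (a) uses only the table of relative masses of the sets $C_k\cap C'_l$. It therefore holds for points with positive weights, when sizes and both distances are computed from the weights. In particular, $F(K-\kappa)$ also replaces the Normalized Cut interval of \citet[Theorem 5]{MZ21}, again with no side condition.

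\subsection{Stability bounds the value of the SDP}
\label{sec:converse}

Let $\Delta_k=\min_{l\ne k}\|\mu_k-\mu_l\|$, and define
\begin{equation}\label{eq:sharpdelta}
\delta^\sharp=\min\Big\{n-K,\ \ \max\Big\{\sum_kf_k:\ f\in[0,1]^K,\ \sum_kp_k\Delta_k^2f_k\le8\tau\Big\}\Big\}.
\end{equation}
The inner maximum is a fractional knapsack problem, so $\delta^\sharp$ is found exactly by sorting.

\begin{thm}\label{thm:converse}
We have $K-\kappa(\tau)\le\delta^\sharp$. For every integer $j\ge1$, if $\delta^\sharp>14j/(\alpha\nmin)$, then one can construct in polynomial time a clustering $\C'$ with $\loss(\C')\le(1+\alpha)\tau$ and $\dist(\C,\C')\ge j/n$. Consequently
\begin{equation}\label{eq:converse}
K-\kappa(\tau)\;\le\;\delta^\sharp\;\le\;\frac{14}{\alpha\,\pmin}\Big(\rho\big((1+\alpha)\tau\big)+\frac1n\Big).
\end{equation}
\end{thm}

Since $F(\delta)\le\frac32\pmax\delta$, Theorems~\ref{thm:sharp} and~\ref{thm:converse} already give a two-sided guarantee for the SDP alone:
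\[
\rho(\tau)\;\le\;F(K-\kappa(\tau))\;\le\;\frac{21}{\alpha}\,\frac{\pmax}{\pmin}\Big(\rho\big((1+\alpha)\tau\big)+\frac1n\Big).
\]
We next replace the factor on the right by $1$ and remove the term $1/n$.

\subsection{An optimality interval with a witness}
\label{sec:main}

Suppose that $\delta(\C,\C')\le\delta$. We will see that all but $O(\delta)$ clusters of $\C'$ are close to clusters of $\C$, and that all $K$ means of $\C'$ together are well described by $O(\delta/\alpha)$ data points. The method enumerates these descriptions. For each one it looks for cheap assignments of the points that are far from $\C$ under \emph{every} matching of labels. It enforces the last requirement by also enumerating a dual solution of the matching problem.

\paragraph{Candidate centres}
Let $\delta\ge K-\kappa(\tau)$ be given and put $s=\lceil10/\alpha\rceil$. A \emph{candidate} is a tuple $c=(c_1,\dots,c_K)$ of the form
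\begin{equation}\label{eq:cand}
c_k=\mu_k+\frac1s\sum_{i=1}^nw_{ki}(x_i-\mu_k),\qquad w\in\mathbb Z^{K\times n},\quad\sum_{k,i}|w_{ki}|\le22s\delta.
\end{equation}

\paragraph{Patterns}
For a labelled clustering $\C'=(C'_1,\dots,C'_K)$, let $o_k=|C_k\setminus C'_k|$ and $g_k=|C'_k\setminus C_k|$ count the points that label $k$ loses and gains. Call $k$ \emph{anchored} if $o_k\le n_k/3$ and $g_k\le n_k/3$. An anchored label satisfies
\begin{equation}\label{eq:anch}
o_k+g_k\le\tfrac23n_k\le n_{kk}.
\end{equation}
A \emph{pattern} $(E,u,v,h)$ consists of a set $E\subseteq[K]$ with $|E|\le11\delta$, vectors $u,v\in\{0,\dots,n\}^E$, and $h\in\{0,\dots,n\}$. A labelled clustering \emph{fits} the pattern if
\[
\text{every $k\notin E$ is anchored},\qquad\sum_{k\notin E}o_k=h,\qquad n_{kl}\le u_k+v_l\ \text{ for all }k,l\in E.
\]
For a candidate and a pattern, consider the problem
\begin{equation}\label{eq:flow}
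\text{minimize}\quad\Phi(\C')=\frac1n\sum_k\sum_{i\in C'_k}\|x_i-c_k\|^2-\alpha L_{S(\C')}\quad\text{over the $\C'$ that fit the pattern,}
\end{equation}
where $S(\C')=[n]\setminus\bigcup_{k\notin E}(C_k\cap C'_k)$. This is a minimum cost flow problem (Proposition~\ref{prop:flow}).

\paragraph{Admissible witnesses}
If $\dist(\C,\C')\le\pmin/3$, the best matching keeps at least two thirds of each $C_k$, and so it is unique. In this case let $\lambda(\C')=L_M$, where $M$ is the set of misclassified points. Otherwise let $\lambda(\C')=L$. Call $\C'$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\loss(\C')\le\tau+\alpha\big(\tau-L+\lambda(\C')\big).
\end{equation}
The right side is never larger than $(1+\alpha)\tau$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Input} Data, clustering $\C$, level $\tau$, slack $\alpha$, and any $\delta\ge K-\kappa(\tau)$, for instance an upper bound from an SDP solver, or $\delta^\sharp$.
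\begin{enumerate}
\item For every candidate and every pattern, find a minimizer of \eqref{eq:flow}, if the problem is feasible.
\item Among $\C$ and the admissible minimizers, let $\widehat\C$ be one that is farthest from $\C$.
\item Output $\eps=\dist(\C,\widehat\C)$ and the witness $\widehat\C$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{thm:main}
For every input, the number $\eps$ is an OI at level $\tau$, and it is attained by the admissible clustering $\widehat\C$. In particular,
\[
\rho(\tau)\;\le\;\eps\;\le\;\rho\big((1+\alpha)\tau\big).
\]
The algorithm is deterministic, and its running time is $n^{O(\delta/\alpha)}$ times a polynomial in the input size.
\end{thm}

\begin{cor}\label{cor:poly}
Let $t\ge1$ be an integer. In time $n^{O(t/\alpha^2)}$ times a polynomial in the input size, one can produce either
\begin{itemize}
\item[(i)] the OI and the witness of Theorem~\ref{thm:main}, or
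\item[(ii)] a clustering with loss at most $(1+\alpha)\tau$ at distance at least $t\pmin$ from $\C$.
\end{itemize}
Hence outcome (i) occurs whenever $\rho((1+\alpha)\tau)<t\pmin$. The constants do not depend on $K$, $d$ or the cluster sizes.
\end{cor}

Condition \eqref{eq:adm} is more informative than the factor $1+\alpha$. At level $\tau=L$, the slack for a nearby clustering is charged only to the points on which it differs from $\C$. If every $\C'\ne\C$ has $\loss(\C')>L+\alpha\lambda(\C')$, the algorithm returns $\eps=0$, which proves that $\C$ is the unique global optimum. This can happen for fixed $\alpha$ and arbitrarily large $n$, as the next example shows.

\subsection{Can the slack, or the search, be avoided?}
\label{sec:limits}

\begin{prop}\label{prop:hex}
For every multiple $n$ of $18$ there are $n$ points in the plane, and a clustering $\C$ with three equal clusters, such that
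\[
K-\kappa(L)\ge1,\qquad\text{while}\qquad\rho((1+\alpha)L)\le2\alpha/3\quad\text{for all }\alpha<1/18.
\]
On these data the algorithm of Section~\ref{sec:main}, with $\tau=L$ and $\alpha=1/20$, returns $\eps=0$.
\end{prop}

Here the SDP value yields no OI below $\pmin$, yet Theorem~\ref{thm:main} certifies exact optimality. The example also shows that the order $1/\alpha$ in \eqref{eq:converse} cannot be improved.

\begin{thm}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm distinguishes inputs with $\rho(L)\ge1/3$ from inputs with $\rho((1+n^{-5})L)=0$, even when $\C$ has three equal clusters.
\end{thm}

So, unless P${}={}$NP, Corollary~\ref{cor:poly} has no polynomial time analogue with $\alpha=0$, and none whose time is polynomial in $1/\alpha$.

\section{Related work}
\label{sec:related}

\paragraph{Distribution free guarantees}
Spectral OIs for K-means are due to \citet{Meila06}. The SS method is due to \citet{Meila18} and \citet{MZ21}, and its conversion step is Theorem 9 of \citet{Meila12}, which Theorem~\ref{thm:sharp} sharpens. Related conversions that lose constant factors appear in analyses of rounding, for instance in \citet{GV19}. \citet{LC26} bound the misclassification rate by the optimality gap and a condition number, when the reference clusters lie in disjoint balls. \citet{IMPV17} certify exact optimality in cases where the SDP is tight. These are all sufficient conditions. We know of no earlier certificate that is shown to succeed on every stable input in time polynomial in $K$.

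\paragraph{Algorithms that assume stability}
A bound on $\rho((1+\alpha)L)$ is a form of the approximation stability of \citet{BBG13}. Under this and related assumptions, they, \citet{ORSS12} and \citet{ABS10} find good clusterings efficiently. These algorithms rely on the assumption and do not verify it. \citet{BD15} lists efficient testability among the requirements for a useful notion of clusterability, and \citet{SYZ10} showed that exact verification of approximation stability is NP-hard. Theorem~\ref{thm:hard} is in the same spirit, and uses the reduction of \citet{ADHP09}. Corollary~\ref{cor:poly} shows that, for a given K-means clustering and radii of order $\pmin$, verification becomes tractable with any fixed slack. The device of moving points to a neighbouring centre, used for Theorem~\ref{thm:converse}, comes from \citet{BBG13}.

\paragraph{Lists of candidate centres}
Approximating a mean by a small sample goes back to Maurey and, in clustering, to \citet{IKI94}. \citet{DX15} and \citet{BJK18} build lists of centres that serve arbitrary partitions, and \citet{DX15} assign points to such centres by flows. Their lists have size exponential in $K$. That a stable instance has only a few clusters needing a search is an idea of \citet{ABS10}, which \citet{GJK19} combine with lists in order to minimize the loss. We add three things. The list \eqref{eq:cand} samples the \emph{difference} between two clusterings. Its size is controlled by a computable quantity, so that it covers the whole sublevel set without any assumption. Finally, the patterns allow $\dist$ to be maximized with no loss.

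\section{Discussion}
\label{sec:discussion}

\paragraph{What is practical}
Theorem~\ref{thm:sharp} costs nothing once the SS problem has been solved. Theorem~\ref{thm:main} is a statement about complexity. Its exponent has large constants, and we report no experiments. For very small $\delta$, namely $22s\delta<1$, it reduces to $n+1$ flow problems with the centres $\mu_k$. The two OIs are valid simultaneously, so the smaller may always be reported.

\paragraph{Proofs of instability}
\citet{MZ21} suggest looking for a witness of instability when no guarantee is obtained. Corollary~\ref{cor:poly} always supplies one. If it does not return an OI below $\pmin$, it returns a clustering at distance at least $\pmin$ with loss at most $(1+\alpha)\tau$.

\paragraph{Open questions}
We do not know whether $n^{O(1/\alpha^2)}$ can be replaced by a function of $\alpha$ alone. Our two-sided guarantees use the geometry of the K-means loss. For Normalized Cut we have proved only the analogue of Theorem~\ref{thm:sharp}(a).

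\appendix
\section*{Proofs}

We use two classical facts \citep[Chapters 12 and 17]{Sch03}. First, a feasible minimum cost flow problem with integer supplies and integer lower and upper capacities has an integer optimal solution, which can be found in polynomial time. Second, by Egerv\'ary's theorem, for a square matrix $(n_{kl})$ of non-negative integers, $\max_\pi\sum_kn_{k\pi(k)}$ equals the minimum of $\sum_k(u_k+v_k)$ over non-negative integer vectors with $n_{kl}\le u_k+v_l$ for all $k,l$.

For a labelled clustering $\C'$ write
\[
p_{kl}=\frac{n_{kl}}n,\qquad q_l=\frac{n'_l}n,\qquad a_{kl}=\frac{p_{kl}}{p_k},\qquad b_{kl}=\frac{p_{kl}}{q_l},\qquad\gamma_l=1-\sum_ka_{kl}b_{kl}.
\]
The rows of $a$ and the columns of $b$ sum to one. Therefore
\begin{equation}\label{eq:gamma}
\delta(\C,\C')=\sum_l\gamma_l,\qquad\gamma_l\ge1-\max_ka_{kl}.
\end{equation}
We begin by stating four auxiliary propositions.

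\begin{prop}\label{prop:match}
Let $\delta'=\delta(\C,\C')$. The clusters of $\C'$ can be labelled so that $\sum_k(1-a_{kk})\le\delta'+\frac12\lfloor\delta'\rfloor$. If $\delta'<1$, this labelling also has $a_{ll}=\max_ka_{kl}$ for all $l$.
\end{prop}

\begin{prop}\label{prop:few}
Label $\C'$ so as to minimize $\sum_ko_k/n_k$, and let $E$ be the set of labels that are not anchored. Then
\[
|E|+\sum_{k\notin E}\frac{o_k+g_k}{n'_k}\le11\,\delta(\C,\C').
\]
\end{prop}

\begin{prop}\label{prop:centres}
Let $\loss(\C')\le\tau$ and $\delta\ge K-\kappa(\tau)$, and take the labelling and the set $E$ of Proposition~\ref{prop:few}. Then some candidate \eqref{eq:cand} gives $\Phi(\C')\le\tau+\alpha(\tau-L)$.
\end{prop}

\begin{prop}\label{prop:flow}
Problem \eqref{eq:flow} can be solved in polynomial time. Every clustering that fits the pattern $(E,u,v,h)$ is at distance at least $1-W/n$ from $\C$, where
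\[
W=\sum_{k\notin E}n_k-h+\sum_{k\in E}(u_k+v_k).
\]
\end{prop}

\paragraph{Proof of Proposition~\ref{prop:match}}
For each column $l$ choose a row $\sigma(l)$ that maximizes $a_{kl}$. Let $j_k=|\sigma^{-1}(k)|$ and $s_k=\sum_{l\in\sigma^{-1}(k)}a_{kl}\le1$. By \eqref{eq:gamma},
\[
\delta'\ge K-\sum_la_{\sigma(l)l}=\sum_k(1-s_k).
\]
Let $Z$ be the number of rows with $j_k=0$. Each contributes $1$ to the last sum, so $Z\le\lfloor\delta'\rfloor$. Since $\sum_kj_k=K$, also $Z=\sum_{k:j_k\ge1}(j_k-1)$.

If $j_k\ge1$, give the label $k$ to a column of $\sigma^{-1}(k)$ with the largest $a_{kl}$. Then $a_{kk}\ge s_k/j_k\ge s_k-(j_k-1)/2$. Assign the remaining labels arbitrarily; for them $a_{kk}\ge0=s_k$. Summing gives $\sum_k(1-a_{kk})\le\delta'+Z/2$. If $\delta'<1$, then $Z=0$, so $\sigma$ is a bijection and becomes the identity after relabelling. \qed

\paragraph{Proof of Theorem~\ref{thm:sharp}}
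(a) Write $\delta=\delta(\C,\C')$ and use the labelling of Proposition~\ref{prop:match}. Then
\[
\dist(\C,\C')\le\sum_{k\ne l}p_{kl}=\sum_kp_k(1-a_{kk})\le p_1\big(\delta+\tfrac12\lfloor\delta\rfloor\big),
\]
which settles the case $\delta\ge1$.

Let $\delta<1$ and fix $l$. For $k\ne l$ we have $\gamma_k\ge1-a_{kk}\ge a_{kl}$ and $1-b_{kl}\ge b_{ll}$. Hence
\[
1-\delta=1-\gamma_l-\sum_{k:k\ne l}\gamma_k\le a_{ll}b_{ll}-\sum_{k:k\ne l}a_{kl}(1-b_{kl})\le b_{ll}\Big(a_{ll}-\sum_{k:k\ne l}a_{kl}\Big).
\]
The last bracket is therefore positive. As $b_{ll}\le p_l/q_l$, we obtain
\[
\frac{a_{ll}-a_{kl}}{q_l}\ge\frac{1-\delta}{p_l}\qquad\text{for all }k\ne l.
\]
Since $\sum_kb_{kl}=1$, we can write $\gamma_l=(1-a_{ll})+\sum_{k:k\ne l}b_{kl}(a_{ll}-a_{kl})$. Summing over $l$,
\[
\delta=\sum_{k\ne l}p_{kl}\Big(\frac1{p_k}+\frac{a_{ll}-a_{kl}}{q_l}\Big)\ge\sum_{k\ne l}p_{kl}\Big(\frac1{p_k}+\frac{1-\delta}{p_l}\Big).
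\]
For $k\ne l$,
\[
\frac1{p_k}+\frac{1-\delta}{p_l}=\frac\delta{p_k}+(1-\delta)\Big(\frac1{p_k}+\frac1{p_l}\Big)\ge\frac1{p_1}+\frac{1-\delta}{p_2}.
\]
Thus $\sum_{k\ne l}p_{kl}\le F(\delta)$. The statement about the OI follows from \eqref{eq:ss}, because $F$ is increasing.

(b) Let $y=\lfloor nF(\delta)\rfloor/n$. Then $y<p_1$, and
\[
y\le F(8/9)=\frac{8p_1p_2}{p_1+9p_2}\le\frac{p_1+p_2}2,
\]
the last inequality being equivalent to $(p_1-3p_2)^2\ge0$. Form $\C'$ by moving $ny$ points from $C_1$ to $C_2$. Then $\dist(\C,\C')=\min\{y,p_1+p_2-y\}=y$, and
\[
\delta(\C,\C')=\frac{y(p_1+p_2)}{p_1(p_2+y)}<1.
\]
Substitution gives $F(\delta(\C,\C'))=y\le F(\delta)$, so $\delta(\C,\C')\le\delta$.

(c) Take $\delta$ disjoint triples of clusters. In each, merge two clusters and halve the third. Each triple contributes $1$ to $\delta(\C,\C')$ and $\frac32p_1$ to $\dist(\C,\C')$. \qed

\paragraph{Proof of Theorem~\ref{thm:converse}}
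\emph{Step 1: $K-\kappa(\tau)\le\delta^\sharp$.} Let $X$ be feasible in \eqref{eq:ss}. It is stochastic and positive semidefinite, so $0\preceq X\preceq I$. Since $I-X(\C)\succeq0$,
\[
K-\langle X(\C),X\rangle=\langle I-X(\C),X\rangle\le\trace(I-X(\C))=n-K.
\]
For an $n\times d$ matrix $Y$ with rows $y_i$, put
\[
|Y|_X^2=\frac1n\trace Y^T(I-X)Y=\frac1{2n}\sum_{i,i'}X_{ii'}\|y_i-y_{i'}\|^2.
\]
Then $|\cdot|_X$ is a seminorm, and $|Y|_X^2\le\|Y\|_F^2/n$. The matrix with rows $x_i$ has seminorm at most $\sqrt\tau$, and the one with rows $r_i$ has seminorm at most $\sqrt L$. Their difference has rows $\mu_{k(i)}$, so
\[
\frac1{2n}\sum_{i,i'}X_{ii'}\|\mu_{k(i)}-\mu_{k(i')}\|^2\le4\tau.
\]
Let $f_k=\frac1{n_k}\sum_{i\in C_k,\,i'\notin C_k}X_{ii'}\in[0,1]$. The last display gives $\sum_kp_k\Delta_k^2f_k\le8\tau$, and $K-\langle X(\C),X\rangle=\sum_kf_k$. This proves Step 1.

\emph{Step 2: the construction.} Assume $\delta^\sharp>14j/(\alpha\nmin)$. Call cluster $k$ \emph{cheap} if $j\Delta_k^2\le\alpha n\tau$. For $f$ feasible in \eqref{eq:sharpdelta}, the sum of $n_kf_k$ over the clusters that are not cheap is at most $8j/\alpha$. If the cheap clusters held fewer than $6j$ points in total, we would get $\nmin\delta^\sharp\le6j+8j/\alpha\le14j/\alpha$. So they hold at least $6j$ points, and one of the following two cases occurs. Let $k^*\ne k$ be a label with $\|\mu_k-\mu_{k^*}\|=\Delta_k$.

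\emph{Case 1: the cheap clusters with $n_k\ge2$ hold at least $3j$ points.} For these clusters $\lfloor n_k/2\rfloor\ge n_k/3$, so we can choose integers $0\le j_k\le n_k/2$ for them with sum $j$. The numbers $\|x_i-\mu_{k^*}\|^2-\|x_i-\mu_k\|^2$, for $i\in C_k$, have average $\Delta_k^2$. Move the $j_k$ points with the smallest values to cluster $k^*$, simultaneously for all these $k$. No cluster becomes empty. Even with the old centres, the loss is at most $L+\frac1n\sum_kj_k\Delta_k^2\le(1+\alpha)\tau$. Each row of $(n_{kl})$ has its maximum on the diagonal, so the distance from $\C$ is $j/n$.

\emph{Case 2: at least $3j$ cheap clusters are singletons.} Then $\nmin=1$, and $n-K\ge\delta^\sharp>j$. On these singletons consider the graph with edges $\{k,k^*\}$, where both ends are among them. Every subgraph has at most as many edges as vertices, hence a vertex of degree at most $2$. So the graph can be greedily $3$-coloured, and we find an independent set of $j$ vertices. Merge each cluster $k$ of this set into $C_{k^*}$; note that $k^*$ is outside the set. This leaves $K-j$ clusters, with loss at most $L+\alpha\tau$.

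Now split off $j$ points as new singletons, taking at most $n_k-1$ from each original $C_k$. This is possible since $n-K\ge j$. It gives $K$ non-empty clusters and does not increase the loss. Any matching pairs $j$ clusters of $\C$ with the new singletons. No new singleton is a cluster of $\C$, so each of these $j$ clusters loses a point. The distance is at least $j/n$.

\emph{Step 3.} For the integer $j=n\rho((1+\alpha)\tau)+1$ no such clustering exists, and \eqref{eq:converse} follows. \qed

\paragraph{Proof of Proposition~\ref{prop:few}}
Let $\delta'=\delta(\C,\C')$ and $\eta_k=\sum_la_{kl}(1-b_{kl})\ge0$, so that $\sum_k\eta_k=\delta'$. Since $o_k/n_k=1-a_{kk}$, Proposition~\ref{prop:match} gives $\sum_ko_k/n_k\le\frac32\delta'$. Thus the numbers $\theta_k=3o_k/n_k+6\eta_k$ have sum at most $11\delta'$.

If $o_k>n_k/3$, then $\theta_k>1$. Otherwise $n'_k\ge\frac23n_k$ and $\eta_k\ge a_{kk}(1-b_{kk})\ge\frac23g_k/n'_k$, so
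\[
\theta_k\ge\frac{2o_k+4g_k}{n'_k}.
\]
If in addition $g_k>n_k/3$, then $n'_k\le n_k+g_k<4g_k$, and again $\theta_k>1$. Hence $\theta_k\ge1$ for $k\in E$, and $\theta_k\ge(o_k+g_k)/n'_k$ for $k\notin E$. \qed

\paragraph{Proof of Proposition~\ref{prop:centres}}
Let $\nu_k$ be the mean of $C'_k$ and $e_k=\nu_k-\mu_k$. The set $S=S(\C')$ is the disjoint union of the sets $C'_k\setminus C_k$ for $k\notin E$ and $C'_k$ for $k\in E$. It also contains the disjoint sets $C_k\setminus C'_k$. Put
\[
U=\sum_{i\in S}\|r_i\|^2=nL_S,\qquad V=\sum_k\sum_{i\in S\cap C'_k}\|x_i-\nu_k\|^2,
\]
\[
Q=\sum_{k\notin E}\ \sum_{i\in C_k\triangle C'_k}\|x_i-\mu_k\|^2+\sum_{k\in E}\ \sum_{i\in C'_k}\|x_i-\nu_k\|^2.
\]

\emph{Step 1: a bound on $Q$.} Let $k\notin E$. We use $\sum_{i\in C_k}r_i=0$, then $2\langle e_k,r_i\rangle\ge-\|e_k\|^2-\|r_i\|^2$ and \eqref{eq:anch}, to get
\begin{align*}
\sum_{i\in C_k\cap C'_k}\big(\|r_i-e_k\|^2-\|r_i\|^2\big)&=n_{kk}\|e_k\|^2+2\sum_{i\in C_k\setminus C'_k}\langle e_k,r_i\rangle\\
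&\ge g_k\|e_k\|^2-\sum_{i\in C_k\setminus C'_k}\|r_i\|^2.
\end{align*}
Summing the left side over $k\notin E$ and adding $V-U$ gives $n(\loss(\C')-L)$. Therefore
\[
V+\sum_{k\notin E}g_k\|e_k\|^2\le n(\tau-L)+2U.
\]
In $Q$, the terms with $k\notin E$ and $i\in C_k\setminus C'_k$ add up to at most $U$. For $i\in C'_k\setminus C_k$ we have $\|x_i-\mu_k\|^2\le2\|x_i-\nu_k\|^2+2\|e_k\|^2$. Hence
\begin{equation}\label{eq:Q}
Q\le U+2\Big(V+\sum_{k\notin E}g_k\|e_k\|^2\Big)\le5U+2n(\tau-L).
\end{equation}

\emph{Step 2: sampling.} Define a random vector $\xi_k$ for each $k$.
\begin{itemize}
\item For $k\in E$, it is $x_i-\mu_k$ with $i$ uniform in $C'_k$.
\item For $k\notin E$, each $i\in C_k\triangle C'_k$ is selected with probability $1/n'_k$, and with the remaining probability no point is selected. This is possible by \eqref{eq:anch}. The value is $x_i-\mu_k$ if $i\in C'_k\setminus C_k$, it is $-(x_i-\mu_k)$ if $i\in C_k\setminus C'_k$, and it is $0$ if no point is selected.
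\end{itemize}
In both cases $\mathbb E\xi_k=e_k$; in the second we use $\sum_{i\in C_k}(x_i-\mu_k)=0$. Let $c_k$ be $\mu_k$ plus the average of $s$ independent copies of $\xi_k$. Then $c_k$ is given by the formula in \eqref{eq:cand}, where $w_{ki}$ is the signed number of selections of $i$. Since $\delta(\C,\C')\le\delta$, Proposition~\ref{prop:few} gives $\mathbb E\sum_{k,i}|w_{ki}|\le11s\delta$. Bounding the variance by the second moment for $k\notin E$, we also have
\[
\mathbb E\sum_kn'_k\|c_k-\nu_k\|^2=\frac1s\sum_kn'_k\,\mathbb E\|\xi_k-e_k\|^2\le\frac Qs.
\]
A non-negative random variable exceeds twice its mean with probability strictly less than $1/2$. So some outcome has both $\sum_{k,i}|w_{ki}|\le22s\delta$ and $\sum_kn'_k\|c_k-\nu_k\|^2\le2Q/s$. For this candidate, \eqref{eq:Q} and $s\ge10/\alpha$ give
\[
\Phi(\C')=\loss(\C')+\frac1n\sum_kn'_k\|c_k-\nu_k\|^2-\frac{\alpha U}n\le\tau+\frac{\alpha Q}{5n}-\frac{\alpha U}n\le\tau+\alpha(\tau-L).
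\]
\qed

\paragraph{Proof of Proposition~\ref{prop:flow}}
Build a network with a node of supply $1$ for each point $i$, a node $(k,l)$ for each pair of labels, hubs $H_0,H_1,\dots,H_K$, and a sink of demand $n$. For each $l$, join $i$ to $(k(i),l)$ by an arc of cost
\[
\|x_i-c_l\|^2-\alpha\|r_i\|^2\,\mathbf 1\{l\ne k(i)\text{ or }l\in E\}.
\]
Using this arc means giving the label $l$ to $i$. All other arcs have cost zero. Each node $(k,l)$ has a single outgoing arc, which therefore carries $n_{kl}$. Capacities not specified below are $0$ from below and $n$ from above.
\begin{itemize}
\item If $l\in E$, the arc goes to $H_l$, with upper capacity $u_k+v_l$ when $k\in E$. The arc from $H_l$ to the sink carries at least $1$.
\item If $l\notin E$ and $k\ne l$, the arc goes to $H_l$. The arc from $H_l$ to the sink carries at most $\lfloor n_l/3\rfloor$.
\item If $k=l\notin E$, the arc goes to $H_0$ and carries at least $\lceil2n_k/3\rceil$. The arc from $H_0$ to the sink carries exactly $\sum_{k\notin E}n_k-h$.
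\end{itemize}
Integer flows correspond exactly to labelled clusterings with non-empty clusters that fit the pattern, and their cost is $n\Phi$. This proves the first claim.

Now let a clustering fit the pattern. Extend $u$ and $v$ to $k\notin E$ by $u_k=o_k$ and $v_k=n_{kk}-o_k$. By \eqref{eq:anch}, $v_k\ge g_k\ge0$. We check that $n_{kl}\le u_k+v_l$ for all $k,l$. This is given for $k,l\in E$, and it is an equality for $k=l\notin E$. If $k\ne l$ and $k\notin E$, then $n_{kl}\le o_k=u_k$. If $k\ne l$ and $l\notin E$, then $n_{kl}\le g_l\le v_l$. So every permutation has $\sum_kn_{k\pi(k)}\le\sum_k(u_k+v_k)=W$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
The clustering $\widehat\C$ is admissible by construction, so $\eps\le\rho((1+\alpha)\tau)$. For the other inequality, fix $\C'$ with $\loss(\C')\le\tau$. We show that the algorithm finds an admissible clustering at least as far from $\C$ as $\C'$ is.

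Take the labelling and the set $E$ of Proposition~\ref{prop:few}, so that $|E|\le11\delta$. Let $h=\sum_{k\notin E}o_k$, and let $u,v$ be optimal in Egerv\'ary's theorem for the submatrix $(n_{kl})_{k,l\in E}$. Their entries are at most $n$. So $(E,u,v,h)$ is a pattern, and $\C'$ fits it. The identity outside $E$, combined with the best permutation of $E$, matches $W$ points. Hence $\dist(\C,\C')\le1-W/n$.

Let $\C''$ be the minimizer found for this pattern and the candidate of Proposition~\ref{prop:centres}. By Proposition~\ref{prop:flow},
\[
\dist(\C,\C'')\ge1-W/n\ge\dist(\C,\C').
\]
Means are optimal centres, and $\Phi(\C'')\le\Phi(\C')$, so
\begin{equation}\label{eq:final}
\loss(\C'')\le\Phi(\C'')+\alpha L_{S(\C'')}\le\tau+\alpha\big(\tau-L+L_{S(\C'')}\big).
\end{equation}
It remains to show that $L_{S(\C'')}\le\lambda(\C'')$. This is clear if $\dist(\C,\C'')>\pmin/3$, since then $\lambda(\C'')=L$.

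Otherwise $\dist(\C,\C')\le\pmin/3$ as well. The best matching of $\C'$ then selects the unique largest entry of each row of $(n_{kl})$, so it is the labelling that minimizes $\sum_ko_k/n_k$. It moves at most $\nmin/3$ points. Hence all labels are anchored, $E=\emptyset$, and $h\le\nmin/3$. The labelled clustering $\C''$ also moves exactly $h$ points, so its labelling is its best matching, and $S(\C'')$ is its set of misclassified points. Thus $L_{S(\C'')}=\lambda(\C'')$. In both cases \eqref{eq:final} shows that $\C''$ is admissible, and so $\eps\ge\rho(\tau)$.

There are at most $(2nK+1)^{22s\delta}$ candidates and at most $(K+1)^{11\delta}(n+1)^{22\delta+1}$ patterns. Each pair needs one flow computation and one matching computation. Since $K\le n$ and $s\le11/\alpha$, the bound on the time follows. \qed

\paragraph{Proof of Corollary~\ref{cor:poly}}
Compute $\delta^\sharp$. If $\delta^\sharp\le14t/\alpha$, apply Theorem~\ref{thm:main} with $\delta=\delta^\sharp$. Otherwise apply the construction of Theorem~\ref{thm:converse} with $j=t\nmin$. No SDP has to be solved. \qed

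\paragraph{A construction for Section~\ref{sec:limits}}
Call $n\loss$ the \emph{cost}. Let $Y$ consist of $N$ points whose squared distances to their mean sum to $T>0$. Let $G$ be the largest reduction of this sum obtained by splitting $Y$ in two. Let $A$ and $B$ consist of $N$ copies each of two points at squared distance $2\Gamma/N$ from each other, both at squared distance more than $4T$ from every point of $Y$. Take $n=3N$ and $\C=\{Y,A,B\}$, which has cost $T$.

A cluster that meets both $Y$ and $A\cup B$ costs more than $2T$. So a clustering $\C'$ of cost at most $2T$ is of one of two types.

\emph{Type I: $Y$ is a cluster, and $A\cup B$ is split in two.} Suppose one part has $a$ points of $A$ and $b$ points of $B$. Then $n\dist(\C,\C')=N-|a-b|$. Using $ab/(a+b)\ge\frac12\min\{a,b\}$ for both parts, the cost is
\begin{equation}\label{eq:typeI}
T+\frac{2\Gamma}N\Big(\frac{ab}{a+b}+\frac{(N-a)(N-b)}{2N-a-b}\Big)\ge T+3\Gamma\,\dist(\C,\C').
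\end{equation}

\emph{Type II: $A\cup B$ is a cluster, and $Y$ is split in two.} Then $\dist(\C,\C')\ge1/3$. The smallest cost of this type is $T-G+\Gamma$.

If $Y$ has mean zero, splitting off a subset $P$ reduces its cost by
\begin{equation}\label{eq:gain}
\frac{N}{|P|\,(N-|P|)}\Big\|\sum_{i\in P}x_i\Big\|^2.
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:hex}}
Let $Y$ have $N/6$ copies of each vertex of a regular hexagon inscribed in the unit circle, so that $T=N$. Take $\Gamma=N/2$. Some optimal split of $Y$ assigns the points to the nearer of two centres, with ties going to the first, and so cuts the hexagon into two arcs. For arcs of $1$, $2$ and $3$ vertices, \eqref{eq:gain} equals $N/5$, $3N/8$ and $4N/9$. Thus $G=4N/9$, and type II costs at least $\frac{19}{18}T$. For $\alpha<1/18$, every clustering of cost at most $(1+\alpha)T$ is therefore of type I, and \eqref{eq:typeI} bounds its distance by $2\alpha/3$.

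Let $X$ be block diagonal, with entries $(1+\langle x_i,x_{i'}\rangle)/N$ on $Y\times Y$ and $1/(2N)$ on $(A\cup B)\times(A\cup B)$. It is positive semidefinite and stochastic with trace $3$, so $X\in\X$. Since $\sum_{i\in Y}x_ix_i^T=\frac N2I$, we get $\frac12\langle D,X\rangle=N/2+\Gamma=T$. Also $\langle X(\C),X\rangle=1+\frac12+\frac12=2$. Hence $K-\kappa(L)\ge1$.

Finally let $\tau=L$ and $\alpha=1/20$. An admissible $\C'$ is of type I, at distance at most $1/30<\pmin/3$. Its misclassified points lie in $A\cup B$, where $r_i=0$. So $\lambda(\C')=0$ and $\loss(\C')\le L$, and \eqref{eq:typeI} forces $\C'=\C$. \qed

\paragraph{Proof of Theorem~\ref{thm:hard}}
Take a simple graph on $N$ vertices with at least one edge. Let $\varphi$ be the maximum, over non-empty proper vertex subsets $P$, of the number of edges leaving $P$ divided by $|P|(N-|P|)$. Computing $\varphi$ is NP-hard, as it is the uniform sparsest cut problem in the complement graph \citep{ADHP09,BBPP12}. The value $\varphi$ is one of the fractions $\theta=m/m'$ with integers $1\le m\le m'\le N^2$. It therefore suffices to decide, for each such $\theta$, whether $\varphi\ge\theta$.

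Following \citet{ADHP09}, let $Y$ consist of the rows of the signed vertex--edge incidence matrix. Then $Y$ has mean zero, and $T\le N^2$ is twice the number of edges. Moreover $\|\sum_{i\in P}x_i\|^2$ is the number of edges leaving $P$, so $G=N\varphi$ by \eqref{eq:gain}.

We take $\Gamma=N\theta$, realized with rational coordinates as follows. Add one coordinate that equals $2T+1$ on $A\cup B$ and $0$ on $Y$. Add $2mm'$ coordinates that equal $1/m'$ on $B$ and $0$ elsewhere. The squared distance between $A$ and $B$ is then $2\theta$, as required.

If $\varphi\ge\theta$, some clustering of type II costs at most $T$, so $\rho(L)\ge1/3$. If $\varphi<\theta$, then $\theta-\varphi\ge N^{-4}$, and type II costs at least $T+N^{-3}$. By \eqref{eq:typeI}, a clustering of type I other than $\C$ costs at least $T+\theta\ge T+N^{-2}$. Since $n^{-5}T<N^{-3}$, we conclude that $\rho((1+n^{-5})L)=0$. \qed

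\end{document}
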